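# The Minimax Regret of Portfolio Ensembles Net of Commissions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an online portfolio ensemble can follow the best of $d\ge2$ base algorithms over $T$ days, when everyone pays commissions at rate $\gamma$ by the standard turnover formula. For deterministic ensembles, with at least three stocks, $\gamma\le 3/4$ and unrestricted prices, the minimax regret per day tends to exactly $-\log\big(1-(1-\sqrt{1-\gamma})^2/4\big)$. For randomized ensembles in an oblivious market, with at least four stocks, $\gamma\le1/4$ and $T\ge\log_2 d$, the minimax expected regret is $\Theta(\log d+\gamma\sqrt{T\log d})$. In the latter setting with $d=2$ we find the leading terms for large $T$, up to a factor $1+O(\gamma)$. They are $\gamma\sqrt{T/(4\pi)}$ with unlimited randomness and $\gamma^2T/(16k)$ with $k$ equally likely seeds. Thus no algorithm can extend the logarithmic bound of Uziel and El-Yaniv from their surrogate loss to net wealth.

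## 1 Introduction

In online portfolio selection [Cover, 1991] an investor redistributes wealth among stocks day after day, with no statistical assumption on prices. An investor who has $d$ trading algorithms would like to do about as well as the best of them. Without transaction costs this is easy, since dividing the initial wealth among them loses at most $\log d$ in log wealth.

Uziel and El-Yaniv [2016] took up the case with commissions. Their ensemble, CAPE, mixes the base algorithms with an artificial expert that recommends the current holding, and they state an $O(\log T)$ regret bound for it. The bound concerns a surrogate loss, in which a penalty on the weight of the base algorithms stands in for the commission. Their experiments report net wealth, computed by the turnover formula (1) below.

We ask how much regret is unavoidable when it is measured in that net wealth. The answer comes from one feature of the formula: an account that mixes several algorithms can pay about $\gamma^2/16$ of its wealth per day more than they would pay separately. A deterministic ensemble has to mix whenever the race between the algorithms is close. A randomized ensemble can hide the point at which it mixes, but only by giving some algorithms a large handicap.

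We first present a mixture strategy with a random prior and bound its regret. We then construct two markets in which no strategy does essentially better.

## 2 Online Portfolio Selection

There are $n$ stocks and $T$ days. On day $t$ the player chooses a portfolio $\mathbf b_t$, a probability vector over the stocks. A vector $\mathbf X_t\ge0$ of relative prices is then revealed. Wealth is multiplied by $\langle\mathbf b_t,\mathbf X_t\rangle$, and the portfolio drifts to $\hat{\mathbf b}_t$, whose $i$th coordinate is $b_{t,i}X_{t,i}/\langle\mathbf b_t,\mathbf X_t\rangle$. Logarithms are natural unless marked, and $u_+=\max(u,0)$.

### 2.1 Charging Transaction Costs

The *turnover* between two portfolios is
$$\mathrm{tv}(\mathbf h,\mathbf b)=\tfrac12\|\mathbf h-\mathbf b\|_1=1-\sum_i\min(h_i,b_i).$$
It is at least $\sum_{i\in S}(h_i-b_i)$ for every set $S$ of stocks. At commission rate $\gamma\in(0,1)$, one dollar grows to the *net wealth*
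$$W=\prod_{t=1}^T\langle\mathbf b_t,\mathbf X_t\rangle\prod_{t=1}^{T-1}\big(1-\gamma\,\mathrm{tv}(\hat{\mathbf b}_t,\mathbf b_{t+1})\big).\tag{1}$$
This is the quantity $R_T^\gamma$ of Uziel and El-Yaniv, with no trade after the last day.

Before choosing $\mathbf b_t$, the player sees the portfolios $P_{t,1},\dots,P_{t,d}$ of $d\ge2$ base algorithms, which are functions of past prices. Algorithm $j$ has its own net wealth $W_j$, also given by (1), and
$$\mathbf{Regret}=\max_j\log W_j-\log W.$$
We exclude markets that ruin all the base algorithms. The player knows $T$ and $\gamma$ and may choose any portfolio. The market is *oblivious*: it does not see the player's random choices.

Let $V_T$ be the minimax expected regret of randomized players, where the worst case is over markets and base algorithms. Let $V_T^{(k)}$ be the same for players with $k$ *seeds*, which draw one of $k$ deterministic strategies uniformly. Thus $V_T^{(1)}$ is the deterministic minimax regret. Throughout,
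$$r=\sqrt{1-\gamma},\qquad \tilde\gamma=\frac{\gamma}{1-\gamma},$$
$$\rho(\gamma)=-\log\Big(1-\frac{(1-r)^2}{4}\Big)=\log\frac4{(1+r)(3-r)}.$$
For small $\gamma$ we have $\rho(\gamma)=\gamma^2/16+O(\gamma^3)$.

An example shows where $\gamma^2/16$ comes from. Two algorithms each manage half a dollar. One moves from $(1,0,0)$ to $(\frac12,\frac12,0)$ and the other stays at $(0,0,1)$, so together they pay $\gamma/4$. Afterwards the first owns the share $p=(2-\gamma)/(4-\gamma)$ of the total. A single account that imitates them moves from $(\frac12,0,\frac12)$ to $(\frac p2,\frac p2,1-p)$, and it pays $\gamma/(4-\gamma)$.

## 3 Related Work and Contributions

Blum and Kalai [1999] extended universal portfolios to commissions. Their analysis uses the property that a divided investment earns at least the sum of its parts. This holds under exact self-financing accounting, where it gives regret $\log d$. The example shows that it fails for (1). Formula (1) is nevertheless common, both in online learning [Borodin et al., 2004] and in empirical finance [DeMiguel et al., 2009].

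Liu and Hsieh [2026] obtain deterministic $O(\sqrt{T\log d})$ bounds for ensembles with bounded losses and additive turnover costs. They measure turnover between consecutive target portfolios, without price drift, so their game differs from ours.

Under (1), a randomized player can follow one algorithm at a time and switch rarely [Kalai and Vempala, 2005; Geulen et al., 2010]. This gives $O(\sqrt{T\log d})$ regret when daily log returns are bounded, with a coefficient that does not vanish with $\gamma$. Lower bounds for experts with switching costs [Altschuler and Talwar, 2018] do not apply here, because a portfolio player can mix and the logarithm rewards mixing. We know of no published lower bound for ensembles under (1) that grows with $T$.

Table 1 lists our results. The upper bounds need no restriction on prices. The lower bounds for $n\ge4$ use only relative prices in $[\frac12,\frac32]$.

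**Table 1: Minimax regret in net wealth.**

| Player | Conditions | Minimax regret | Theorems |
|---|---|---|---|
| deterministic | $n\ge3$, $\gamma\le\frac34$ | $\rho(\gamma)T+O(\log d)$ | 1, 3 |
| randomized | $n\ge4$, $\gamma\le\frac14$, $T\ge\log_2d$ | $\Theta(\log d+\gamma\sqrt{T\log d})$ | 1, 4 |
| randomized | $n\ge4$, $\gamma\le\frac14$, $d=2$ | $(1+O(\gamma))\,\gamma\sqrt{T/(4\pi)}+o(\sqrt T)$ | 2, 4 |
| $k$ seeds | $n\ge4$, $\gamma\le\frac14$, $d=2$, $T\ge2$ | $(1+O(\gamma))\,\gamma^2T/(16k)+O(k\log T)$ | 1, 4 |

As $T\to\infty$, then $d\to\infty$, then $\gamma\to0$, the same theorems confine the coefficient of $\gamma\sqrt{T\log d}$ to the interval from $1/2$ to $\sqrt2/e\approx0.52$.

Several of our tools are borrowed. Wealth-weighted mixtures go back to Cover [1991]. The identities for stable weights are classical [Pitman and Yor, 1997], and Gaussian smoothing of a potential follows Abernethy et al. [2014]. The lower bounds use horse races [Kelly, 1956], the idea of shadow prices [Kallsen and Muhle-Karbe, 2010], and the coin-tossing arguments of Cover [1965] and Cesa-Bianchi et al. [1997].

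## 4 Random Prior Portfolio Ensemble

Let $W_{t,j}$ be the wealth of algorithm $j$ on the morning of day $t$, after it pays for the move to $P_{t,j}$. Let $\hat W_{t,j}=W_{t,j}\langle P_{t,j},\mathbf X_t\rangle$ be its wealth that evening. Thus $W_{1,j}=1$ and $\hat W_{T,j}=W_j$. A ruined algorithm has weight zero and is ignored.

> **Algorithm 1**
>
> **Input:** $d$ base algorithms and a distribution over positive vectors.
>
> **Initialize:** draw a prior $(\pi_1,\dots,\pi_d)$ from this distribution.
>
> **For** $t=1$ **to** $T$:
> - **Receive** the portfolios $P_{t,j}$ and compute the wealths $W_{t,j}$.
> - **Play** $\mathbf b_t=\sum_j\pi_jW_{t,j}P_{t,j}\big/\sum_j\pi_jW_{t,j}$.

The algorithm never uses an artificial expert. A widely spread prior keeps almost all the weight on one base algorithm on most days, and on those days there is almost no extra commission.

### 4.1 Regret Analysis

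The first lemma bounds the extra commission of a mixture.

**Lemma 1.** *Let $\mathbf h_j,\mathbf b_j$ be portfolios, $\tau_j=\mathrm{tv}(\mathbf h_j,\mathbf b_j)$, and $p$ a probability vector. Put*
$$\bar\tau=\sum_jp_j\tau_j,\qquad p_j'=p_j\frac{1-\gamma\tau_j}{1-\gamma\bar\tau},\qquad \tau=\mathrm{tv}\Big(\sum_jp_j\mathbf h_j,\sum_jp'_j\mathbf b_j\Big).$$
*Then the excess $\mathcal E=\log\frac{1-\gamma\bar\tau}{1-\gamma\tau}$ satisfies*

(a) $\mathcal E\le\rho(\gamma)$;

(b) $\mathcal E\le\tilde\gamma^2\sum_{j,l}p_jp_l(\tau_j-\tau_l)_+(1-\tau_j)$, *which is at most $\tilde\gamma^2p_1p_2/4$ when $d=2$.*

*Proof.* A minimum of two sums is at least the sum of the termwise minima. Hence $1-\tau\ge\sum_j\min(p_j,p_j')(1-\tau_j)$. Since $p_j-p_j'=\gamma p_j(\tau_j-\bar\tau)/(1-\gamma\bar\tau)$, this gives
$$\tau\le\bar\tau+\frac{\gamma M}{1-\gamma\bar\tau},\qquad M=\sum_jp_j(\tau_j-\bar\tau)_+(1-\tau_j).\tag{2}$$
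The function $x\mapsto-\log(1-\gamma x)$ is increasing and $\tilde\gamma$-Lipschitz on $[0,1]$, so $\mathcal E\le\tilde\gamma^2M$. Part (b) follows from $(\tau_j-\bar\tau)_+\le\sum_lp_l(\tau_j-\tau_l)_+$ and $x(1-x)\le1/4$.

For (a), assume $M>0$. Let $m$ be the mass of $\{j:\tau_j>\bar\tau\}$ and $s$ the mean of $\tau_j$ on this set, so that $ms\le\bar\tau$. Put $u=\sqrt{\bar\tau}$. By concavity of $x\mapsto(x-\bar\tau)(1-x)$,
$$M\le m(s-\bar\tau)(1-s)\le\bar\tau\Big(1+\bar\tau-s-\frac{\bar\tau}s\Big)\le u^2(1-u)^2.$$
By (2),
$$e^{-\mathcal E}\ge1-\Big(\frac{\gamma u(1-u)}{1-\gamma u^2}\Big)^2.$$
The fraction is at most $(1-r)/2$. Indeed, substituting $\gamma=1-r^2$ turns this claim into $(1-(1+r)u)^2\ge0$. ∎

On the evening of day $t$, Algorithm 1 holds the mixture of the drifted portfolios $\hat P_{t,j}$ with weights $p_j\propto\pi_j\hat W_{t,j}$. Its next trade is exactly the one in Lemma 1, with $1-\gamma\bar\tau=\sum_j\pi_jW_{t+1,j}/\sum_j\pi_j\hat W_{t,j}$. Writing $\mathcal E_t$ for the excess of this trade and telescoping,
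$$\log W=\log\frac{\sum_j\pi_jW_j}{\sum_j\pi_j}-\sum_{t=1}^{T-1}\mathcal E_t.\tag{3}$$

For $0<a\le1$, a positive $a$-stable variable $S$ is defined by $\mathbb Ee^{-\lambda S}=e^{-\lambda^a}$. It has $\mathbb E|\log S|<\infty$, and $S=1$ when $a=1$.

**Lemma 2.** *Let the $\pi_j$ be independent and positive $a$-stable. For $w_j\ge0$, not all zero, put $Z=\sum_jw_j^a$, $q_j=w_j^a/Z$ and $p_j=\pi_jw_j/\sum_l\pi_lw_l$. Then*
$$\mathbb E\log\frac{\sum_j\pi_jw_j}{\sum_j\pi_j}=\frac1a\log\frac Zd,\qquad \mathbb E[p_jp_l]=a\,q_jq_l\quad(j\ne l).$$

*Proof.* Laplace transforms show that $\sum_j\pi_jw_j$ is distributed as $Z^{1/a}S$, which gives the first identity. For the second, use $x^{-2}=\int_0^\infty\lambda e^{-\lambda x}d\lambda$ and $\mathbb E[Swe^{-\lambda Sw}]=a\lambda^{a-1}w^ae^{-\lambda^aw^a}$. These give
$$\mathbb E[p_jp_l]=a^2w_j^aw_l^a\int_0^\infty\lambda^{2a-1}e^{-\lambda^aZ}d\lambda=a\,q_jq_l.\qquad∎$$

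**Lemma 3.** *If $\tau,\tau'$ are independent and identically distributed in $[0,1]$, then $\mathbb E[(\tau-\tau')_+(1-\tau)]\le1/(2e^2)$.*

*Proof.* Let $F$ be the distribution function and write $\int_0^1F=2h$. We may assume $h>0$. The quantity $(\tau-\tau')_+(1-\tau)$ is the area of $\{(u,v):\tau'\le u<\tau\le v\le1\}$. Its mean is therefore
$$\iint_{0\le u<v\le1}F(u)\big(F(v)-F(u)\big)\,du\,dv=2h^2-\int_0^1(1-u)F(u)^2du.$$
Put $w=1-u$. For $w\ge h$ we have $wF^2\ge2hF-h^2/w$. For $w\le h$ we have $wF^2\ge2hF-2h+w$, because $F\le1$. So the last integral is at least $\frac52h^2-h^2\log\frac1h$. The mean is at most $h^2(\log\frac1h-\frac12)$, which is largest at $h=1/e$. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ and every market, Algorithm 1 has the following guarantees.*

(a) *With the uniform prior, $\mathbf{Regret}\le\log d+(T-1)\rho(\gamma)$.*

(b) *With independent $a$-stable $\pi_j$, where $a=\min\{1,\,e\tilde\gamma^{-1}\sqrt{2\log d/T}\}$,*
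$$\mathbb E\,\mathbf{Regret}\le\log d+\frac{\sqrt2}{e}\,\tilde\gamma\sqrt{T\log d}.$$

(c) *For $d=2$ and $T\ge2$, with prior $(T^{2i},1)$ and $i$ uniform in $\{0,\dots,k-1\}$,*
$$\mathbb E\,\mathbf{Regret}\le\frac{\rho(\gamma)T}{k}+2k\log T+\log2+\frac{\tilde\gamma^2}4.$$

*Proof.* Part (a) follows from (3) and Lemma 1(a).

(b) The wealths and turnovers of the base algorithms do not depend on the prior. Lemmas 1(b), 2 and 3 therefore give $\mathbb E\,\mathcal E_t\le a\tilde\gamma^2/(2e^2)$. By (3) and Lemma 2,
$$\mathbb E\,\mathbf{Regret}\le\frac{\log d}a+\frac{a\tilde\gamma^2T}{2e^2}.$$
If $a<1$, this equals $\frac{\sqrt2}e\tilde\gamma\sqrt{T\log d}$. If $a=1$, the second term is at most $\log d$, so it is at most its geometric mean with $\log d$. The bound follows in both cases.

(c) The first term of (3) is at least $\max_j\log W_j-\log(1+T^{2i})$. On each evening, at most one seed has $|\log(p_1/p_2)|<\log T$. We apply Lemma 1(a) to that seed. Every other seed has $p_1p_2\le1/T$, and Lemma 1(b) bounds its excess by $\tilde\gamma^2/(4T)$. Averaging over seeds and summing over days proves the claim. ∎

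For two base algorithms, the best constant comes from a prior that contracts over time.

**Theorem 2.** *Let $d=2$ and $\gamma\le1/4$. Let $\sigma\in(0,1)$ solve $\sigma^2e^{-\sigma}=\tilde\gamma^2/2$, so that $\sigma=(1+O(\gamma))\gamma/\sqrt2$. Draw one standard normal $G$, and on day $t$ use the prior $(e^{\sqrt{v_t}G},1)$, where $v_t=\sigma^2(T-t+1)$. Then, in every market,*
$$\mathbb E\,\mathbf{Regret}\le\sigma\sqrt{\frac T{2\pi}}+\frac{\tilde\gamma}8\log T+\log2.$$

*Proof.* Put $\Phi_t(w)=\log(e^{\sqrt{v_t}G}w_1+w_2)$ and $\hat W_t=(\hat W_{t,1},\hat W_{t,2})$. Let $p_t^-$ and $p_t$ be the shares of algorithm 1 computed from $\hat W_t$ with the priors of days $t$ and $t+1$, respectively.

The actual holding $\hat{\mathbf b}_t$ is within turnover $|p_t^--p_t|$ of the mixture with share $p_t$. We apply Lemma 1(b) to that mixture and use the Lipschitz bound from its proof. Telescoping gives
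$$\log W\ge\Phi_T(\hat W_T)-\Phi_1(1,1)+\sum_{t<T}\Big[\Phi_t(\hat W_t)-\Phi_{t+1}(\hat W_t)-\frac{\tilde\gamma^2}4p_t(1-p_t)-\tilde\gamma|p_t^--p_t|\Big].$$
If one algorithm is ruined, the bracket has mean zero. Otherwise put
$$D=\log(\hat W_{t,1}/\hat W_{t,2}),\qquad L(u)=\log(1+e^u),\qquad g(v)=\mathbb EL''(D+\sqrt vG).$$
Then $\mathbb E[p_t(1-p_t)]=g(v_{t+1})$, and the heat equation gives
$$\mathbb E\big[\Phi_t(\hat W_t)-\Phi_{t+1}(\hat W_t)\big]=\frac12\int_{v_{t+1}}^{v_t}g(v)\,dv.$$
Since $|L'''|\le L''$, we have $L''(u+w)\ge e^{-|w|}L''(u)$. Adding an independent normal of variance $v-v_{t+1}\le\sigma^2$ and applying Jensen's inequality gives $g(v)\ge e^{-\sigma}g(v_{t+1})$ on the range of integration. By the choice of $\sigma$, the sum of the first three terms in the bracket has nonnegative mean.

For the fourth term, note that $\int L''=1$ and that $|x|$ times the normal density is at most $1/4$. Hence
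$$\mathbb E|p_t^--p_t|\le\int_{\sqrt{v_{t+1}}}^{\sqrt{v_t}}\mathbb E\big[|G|\,L''(D+uG)\big]du\le\frac18\log\frac{v_t}{v_{t+1}}.$$
These bounds sum to $\frac18\log T$. Finally, $\mathbb E\Phi_T(\hat W_T)\ge\max_j\log W_j$ and $\mathbb E\Phi_1(1,1)\le\log2+\sqrt{v_1}\,\mathbb EG_+$, where $\mathbb EG_+=1/\sqrt{2\pi}$. ∎

Uziel and El-Yaniv aim to track convex combinations of the base algorithms. This larger benchmark has the same deterministic rate.

**Corollary 1.** *Let $T\ge2$. Against the best strategy $\sum_jw_jP_{t,j}$ with a fixed probability vector $w$, Theorem 1(a) and (b) hold with $\log d$ replaced by $d\log(dT+1)$ and with $\log16$ added.*

*Proof.* Use as base algorithms all $w'$ whose coordinates are multiples of $1/(dT)$. There are at most $(dT+1)^d$ of them, and for every $w$ one of them satisfies $w'\ge(1-1/T)w$. With $\mu=\langle\mathbf b_t,\mathbf X_t\rangle$, the net factor of a day $t<T$ is
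$$(1-\gamma)\mu+\gamma\sum_i\min(b_{t,i}X_{t,i},\ \mu b_{t+1,i}).$$
Passing from $w$ to $w'$ multiplies this, and also the last day's factor, by at least $(1-1/T)^2$. Finally, $(1-1/T)^{2T}\ge1/16$. ∎

## 5 Lower Bounds

Two reductions are used throughout. Extra stocks and base algorithms can be made copies of existing ones, since merging copies of a stock does not increase turnover. A market can also be lengthened by days on which prices stay constant and the base algorithms do not trade.

### 5.1 A Horse Race

**Theorem 3.** *Let $n\ge3$ and $\gamma\le3/4$. Then*
$$V_T^{(1)}\ge(T-1)\rho(\gamma)-\log3.$$
*If also $n\ge d/2$ and $T\ge2$, then $V_T^{(1)}\ge(T-1)\rho(\gamma)+\log d-4$, which is within $4$ of Theorem 1(a).*

*Proof.* Put $\theta=1/(1+r)$, so that $1-\gamma\theta=r$ and $r\theta=1-\theta$. Each day one of stocks 1 and 2 *wins*, and the other has relative price $0$. Let $w$ denote yesterday's winner, chosen arbitrarily on day 1, and let $l$ denote the other stock.

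Algorithm $A$ puts weight $a_w=1-\theta$ on $w$ and $a_l=\theta$ on $l$. It has turnover $\theta$ on every day after the first. Algorithm $B$ holds stock 3.

Let $v_w,v_l,v_3$ be the player's dollar holdings after trading. Put $\alpha=\min(v_w/a_w,\,v_l/a_l)$ and $\beta=v_3$. If $\alpha\beta=0$, the market ruins the player while sparing a base algorithm, and the regret is infinite.

Otherwise a stock $i$ attaining $\alpha$ wins, with relative price $\theta/v_i$, and stock 3 has relative price $(1-\theta)/\beta$. So the player ends every day with exactly one dollar, of which $\theta$ is in the winner. On each day after the first, the net factors of $A$ and $B$ are
$$f_A=\frac{r\theta}{\alpha}=\frac{1-\theta}\alpha,\qquad f_B=\frac{1-\theta}\beta.$$

On such a day, let $u=v_w+v_l+v_3$ be the player's wealth after paying. The turnover is at least $\theta-v_w/u$, so $u^2\le ru+\gamma v_w$. Put $u_*=r(3-r)/2$. Using $u^2\ge2u_*u-u_*^2$, we get
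$$(2r-1)v_w+r(2-r)(v_l+v_3)\le u_*^2.$$
Here $2r-1\ge0$, because $\gamma\le3/4$. Substituting $v_w\ge(1-\theta)\alpha$ and $v_l\ge\theta\alpha$ gives $r\alpha+r(2-r)\beta\le u_*^2$. With $q=1/(3-r)$ this reads $q\alpha+(1-q)\beta\le u_*/2$. By the weighted arithmetic–geometric mean inequality,
$$f_A^{\,q}f_B^{\,1-q}\ge\frac{2(1-\theta)}{u_*}=\frac4{(1+r)(3-r)}=e^{\rho(\gamma)}.$$
On day 1 both factors are at least $1-\theta\ge1/3$. Since $W=1$ and $\max(W_A,W_B)\ge W_A^qW_B^{1-q}$, the first claim follows.

For the second claim, begin with a day on which $\lfloor d/2\rfloor$ pairs of base algorithms hold distinct stocks. Among these stocks, the one with the smallest weight in the player's portfolio has relative price $1$. All other stocks have relative price $0$. The player keeps at most $1/\lfloor d/2\rfloor\le3/d$.

The surviving pair keeps at least $1-\gamma\ge1/4$ each after trading, and then acts as $A$ and $B$ for $T-1$ days. The regret is at least $\log(d/36)+(T-2)\rho(\gamma)$. It remains to note that $\log36+\rho(\gamma)<4$. ∎

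### 5.2 A Rotating Market

The horse race uses extreme prices, and it reacts to the player's portfolio. The next market has moderate prices and also handles randomized players. Assume $\gamma\le1/4$, and put
$$c=1-\gamma/2,\qquad \epsilon=\log(1+\gamma/\sqrt2).$$

Stocks 1, 2 and 3 take turns in three roles: *kept* (K), *fresh* (F) and *out* (O). A day is specified by a sign $s$ and a number $\zeta\in[-\epsilon,\epsilon]$. Its relative prices are
$$x_{\rm K}=1+s/2,\qquad x_{\rm F}=1-s/2,\qquad x_{\rm O}=1/2,\qquad x_4=ce^{\zeta}.$$
All of them lie in $[\frac12,\frac32]$. Of the stocks K and F, the one that rose is kept tomorrow and the one that fell is out. Today's out stock is fresh tomorrow.

Algorithm $A$ puts half its wealth on K and half on F. Its daily gross return is $1$ and its turnover is $1/2$. Algorithm $B$ holds stock 4. Therefore
$$\log W_A\ge T\log c,\qquad\log W_B=T\log c+\sum_t\zeta_t.\tag{4}$$

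We draw each $s_t$ with mean $-\gamma/c$, independently of the earlier signs, of $\zeta_1,\dots,\zeta_t$, and of the player's randomness. For $p\in[0,1]$ define
$$\psi(p,\zeta)=\log\big(p+(1-p)e^\zeta\big)-\frac{\gamma^2}4Y(1-Y),\qquad Y=\frac{(1-p)e^\zeta}{p+(1-p)e^\zeta}.$$

The next lemma reduces an arbitrary player to one that only divides its wealth between $A$ and $B$, and pays a penalty for dividing it.

**Lemma 4.** *There are numbers $p_t\in[0,1]$, determined by $\mathbf b_t$ and the roles on day $t$, such that every player satisfies*
$$\mathbb E\log W\le T\log c+\tilde\gamma+\sum_t\mathbb E\,\psi(p_t,\zeta_t).$$

*Proof.* On day $t$ put
$$z_t=b_{\rm K}+b_{\rm O},\qquad U_t=b_{\rm K}x_{\rm K}+b_{\rm F}x_{\rm F},\qquad N_t=b_{\rm O}x_{\rm O}+b_4x_4.$$
Then $y_t=U_t/(U_t+N_t)$ is the evening weight on tomorrow's K and O. The turnover is therefore at least $y_t-z_{t+1}$. By the arithmetic–geometric mean inequality,
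$$1-\gamma\,\mathrm{tv}(\hat{\mathbf b}_t,\mathbf b_{t+1})\le1-\gamma y_t+\gamma z_{t+1}\le\frac{(1-\gamma y_t/2)^2}{1-\gamma z_{t+1}}.$$
Regrouping the factors by day gives
$$W\le c^{-2}\prod_{t=1}^T\frac{(cU_t+N_t)^2}{(U_t+N_t)(1-\gamma z_t)},$$
and $c^{-2}\le1/(1-\gamma)\le e^{\tilde\gamma}$.

Fix a day, and put $R=cU/(1-\gamma z)$ and $Q=N/(c(1-\gamma z))$. The day's factor, divided by $c$, equals
$$\frac{(R+cQ)^2}{R+c^2Q}=(R+Q)\Big(1-\frac{\gamma^2}4\cdot\frac{RQ}{(R+Q)(R+c^2Q)}\Big).$$
Its logarithm is at most
$$\Psi(R,Q)=\log(R+Q)-\frac{\gamma^2}4\frac{RQ}{(R+Q)^2}.$$
This function is increasing in $Q$ and concave in $R$, because differentiation gives
$$\partial_Q\Psi\ge\frac{1-\gamma^2/4}{R+Q},\qquad\partial_R^2\Psi\le-\frac{1-\gamma^2}{(R+Q)^2}.$$

Now define
$$p=\frac{(1-\gamma)b_{\rm K}+b_{\rm F}}{1-\gamma z},\qquad\text{so that}\qquad1-p=\frac{(1-\gamma)b_{\rm O}+b_4}{1-\gamma z}.$$
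For $\gamma\le1/4$ we have $2c(1-\gamma)\ge e^\epsilon$, and hence $Q\le(1-p)e^\zeta$. The mean of $s$ was chosen so that $c\,\mathbb Ex_{\rm K}=1-\gamma$ and $c\,\mathbb Ex_{\rm F}=1$. Thus $R$ has conditional mean $p$. By Jensen's inequality over $s$, the conditional mean of $\Psi(R,Q)$ is at most $\Psi(p,(1-p)e^\zeta)=\psi(p,\zeta)$. ∎

**Lemma 5.** (a) *For every $p\in[0,1]$, $\psi(p,\epsilon)+\psi(p,-\epsilon)\le0$.*

(b) *For all $p^1,\dots,p^k\in[0,1]$ there is $\zeta\in[-\epsilon,\epsilon]$ with $\sum_i\psi(p^i,\zeta)\le\zeta/2-\gamma^2/16$.*

*Proof.* (a) The two logarithms sum to
$$\log\big(1+2p(1-p)(\cosh\epsilon-1)\big)\le2p(1-p)(\cosh\epsilon-1).$$
By the choice of $\epsilon$, we have $\cosh\epsilon-1=e^{-\epsilon}\gamma^2/4$. For either sign of $\zeta$, we have $Y(1-Y)\ge e^{-\epsilon}p(1-p)$. So the penalties cancel the logarithms.

(b) Let $\zeta$ minimize the convex function
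$$H(\zeta)=\sum_i\log\big(p^i+(1-p^i)e^\zeta\big)-\zeta/2$$
over $[-\epsilon,\epsilon]$. Put $\delta=|H'(\zeta)|=|\sum_iY_i-\frac12|$. Either $\delta=0$, or $\zeta$ is the endpoint whose sign is opposite to that of $H'(\zeta)$. In both cases $H(\zeta)\le H(0)+\zeta H'(\zeta)=-\epsilon\delta$.

The sum $\sum_iY_i(1-Y_i)$ is nonnegative, and it is at least $\sum_iY_i-(\sum_iY_i)^2=\frac14-\delta^2$. It is therefore at least $\frac14-\delta$. Since $\epsilon\ge\gamma^2/4$,
$$\sum_i\psi(p^i,\zeta)-\frac\zeta2\le-\epsilon\delta-\frac{\gamma^2}4\Big(\frac14-\delta\Big)\le-\frac{\gamma^2}{16}.\qquad∎$$

**Theorem 4.** *Let $n\ge4$ and $\gamma\le1/4$. The following hold even when all relative prices must lie in $[\frac12,\frac32]$.*

(a) $V_T^{(k)}\ge\dfrac{\gamma^2T}{16k}-\tilde\gamma$ *for every $k\ge1$.*

(b) $V_T\ge\dfrac m{45}+\dfrac{\epsilon}{25}\sqrt{mT}$ *for $T\ge m$, where $m=\lfloor\log_2d\rfloor$.*

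(c) *With $G_1,\dots,G_d$ independent standard normals,*
$$\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge\epsilon\cdot\max\Big\{\frac1{\sqrt{2\pi}},\ \frac12\,\mathbb E\max_{j\le d}G_j\Big\}.$$

*Proof.* In each part we use a random instance that is independent of the player's randomness. Some fixed instance then forces at least the average regret.

(a) The adversary simulates all $k$ seeds on the past market and chooses $\zeta_t$ by Lemma 5(b). This does not use the seed actually drawn. Lemma 4 gives
$$\mathbb E\log W\le T\log c+\tilde\gamma+\frac1{2k}\,\mathbb E\sum_t\zeta_t-\frac{\gamma^2T}{16k}.$$
By (4), the better of $A$ and $B$ has log wealth at least $T\log c+(\sum_t\zeta_t)_+$. This is at least $T\log c+\frac1{2k}\sum_t\zeta_t$, and the claim follows.

For (b) and (c), take the $\zeta_t$ to be independent and uniform in $\{\pm\epsilon\}$. By Lemmas 4 and 5(a), every player has $\mathbb E\log W\le T\log c+\tilde\gamma$.

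Suppose the days form $m$ blocks of length $\ell$, and let $Z_i$ be the sum of the $\zeta_t$ in block $i$. For $\chi\in\{0,1\}^m$, consider the base algorithm that follows $B$ in block $i$ if $\chi_i=1$, and follows $A$ otherwise. Each trade between blocks costs it at most $\tilde\gamma$ in log wealth. So for any set $\mathcal C$ of at most $d$ patterns,
$$V_{m\ell}\ge\mathbb E\max_{\chi\in\mathcal C}\sum_i\chi_iZ_i-m\tilde\gamma.\tag{5}$$

(b) Take all $2^m$ patterns and $\ell=\lfloor T/m\rfloor\ge T/(2m)$. Hölder's inequality and the fourth moment give $\mathbb E|Z_i|\ge\epsilon\sqrt{\ell/3}$. Also $\mathbb E(Z_i)_+=\frac12\mathbb E|Z_i|$. Hence (5) yields
$$V_T\ge\frac\epsilon5\sqrt{mT}-\frac m3.$$

Consider next a different market. On each of $m$ days, a fair coin picks one of stocks 1 and 2 to return $3/2$, and all other stocks return $1/2$. Every player has $\mathbb E\log W\le0$ by Jensen's inequality. Among $2^m$ base algorithms, one guesses all the coins and nets at least $(\frac32(1-\gamma))^m\ge(9/8)^m$. Thus $V_T\ge m/9$. Averaging the two bounds with weights $1/5$ and $4/5$ proves (b).

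(c) With $m=1$ and both patterns, (5) gives $V_T\ge\mathbb E(\sum_t\zeta_t)_+-\tilde\gamma$. This is asymptotic to $\epsilon\sqrt{T/(2\pi)}$.

For the other term, fix any $m$ and draw $d$ independent uniform patterns. Write their coordinates as $(1+\eta_{ij})/2$, where the $\eta_{ij}$ are independent signs. The maximum in (5) then has mean $\frac12\mathbb E\max_j\sum_i\eta_{ij}Z_i$. Letting $\ell\to\infty$, the central limit theorem gives
$$\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge\frac\epsilon2\,\mathbb E\max_j\frac1{\sqrt m}\sum_{i=1}^m\eta_{ij}g_i,$$
with independent standard normals $g_i$. The vectors $(\eta_{ij}g_i)_{j\le d}$ are independent and identically distributed, with mean zero and identity covariance. As $m\to\infty$, the last expectation therefore tends to $\mathbb E\max_jG_j$. In both limits the second moments are bounded, so the expectations converge. ∎

We have $\epsilon=(1+O(\gamma))\gamma/\sqrt2$, and $\mathbb E\max_jG_j\sim\sqrt{2\log d}$ as $d\to\infty$. Comparing Theorems 3 and 4 with Theorems 1 and 2 now gives all the claims of Section 3.

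**Corollary 2.** *Fix $\gamma\le1/4$, and allow four stocks with relative prices in $[\frac12,\frac32]$. Consider any benchmark that includes the net wealth of each base algorithm.*

(a) *CAPE has worst-case regret at least $\gamma^2T/16-\tilde\gamma$. This holds for every deterministic rule for setting its parameters, including walk-forward calibration.*

(b) *No randomized strategy has worst-case expected regret $o(\sqrt T)$.*

(c) *Expected regret $O(\sqrt T)$ requires at least $\frac12\log_2T-O(1)$ fair random bits.*

*Proof.* Apply Theorem 4(a) with $k=1$, then Theorem 4(c), then Theorem 4(a) with $k$ a power of two. ∎

## 6 Concluding Remarks

Under the turnover formula, the logarithmic guarantee of Uziel and El-Yaniv cannot be carried over from their surrogate loss to net wealth. In the ranges of Table 1, the deterministic rate is exactly $\rho(\gamma)$ and the randomized regret has order $\log d+\gamma\sqrt{T\log d}$. Plain mixtures attain both, so an artificial expert cannot improve these worst-case rates.

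Our bounds are properties of formula (1), and they do not conflict with the guarantees of Blum and Kalai for exact accounting. At practical rates the loss is small: $\rho(0.01)$ is about $6.3\times10^{-6}$ per day.

We have not determined the randomized leading constant for $d\ge3$. For large $d$ and small $\gamma$, our bounds on it differ by about four percent. We also leave open matching upper bounds against benchmarks that give positive weight to the artificial expert.
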